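\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\par\noindent{Proof\quad}}{\hfill$\Box$\bigskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\rm E}}

\title{\bf The Dimension of Superefficiency\\ in Adaptive and Collective Quantum Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size of the set on which an arbitrary estimator can violate the Cram\'er-Rao type bounds. The models are finite dimensional, smooth and of full rank. They have $m$ parameters, and the error is weighted by the SLD Fisher information. Let $0<x<1$. For adaptive measurements, the set where the mean square error is asymptotically at most $xm/n$ has Hausdorff dimension at most $xm$. For collective measurements on a model of real density matrices, the bound is
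$xm\artanh(t\sqrt{1-x})/(t\sqrt{1-x})$, where $t\le1$ depends on the spectra of the states. A weaker bound holds without reality. The adaptive bound and the bound for real models are both attained up to $o(m)$, as $m\to\infty$, in a model of $m$ qubits. In that model, collective measurements therefore enlarge the exceptional set, although they do not lower the Cram\'er-Rao type bound.
\end{abstract}

\section{Introduction}

Suppose that we have $n$ samples of an unknown state $\rho_\theta$, $\theta\in\Theta\subset\R^m$, and may choose how to measure them. Since Helstrom \cite{Hel}, the best accuracy has been described by inequalities of Cram\'er-Rao type. Building on work of Nagaoka \cite{Nag}, Hayashi and Matsumoto \cite{HM} treated two bounds on the first order term of the mean square error. One, $C_\theta(G)$, is for adaptive measurements, and the other, $C^Q_\theta(G)$, is for collective measurements.

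The lower bounds of \cite{HM} are stated for consistent estimators, under a regularity assumption which makes them asymptotically unbiased. Later work gives other conditions \cite{Mat,YCH,FY}, but some condition is necessary. Indeed, Fujiwara and Yamagata \cite{FY} constructed a quantum version of the Hodges estimator, which is {\it superefficient} at one point. Here we ask what remains of the lower bounds when nothing is assumed about the estimator.

In classical estimation theory, Le Cam \cite{LC} showed that the points of superefficiency form a null set; see also Vovk \cite{Vov}. Barron and Hengartner \cite{BH} approached this fact through the growth of mutual information. Wu and Verd\'u \cite{WV} related the asymptotic Bayes error to the dimension of the prior, using the identity of Guo, Shamai and Verd\'u \cite{GSV} between information and mean square error. On the quantum side, the closest work is due to Hayashi \cite{H02}. He showed that a collective estimator can have, at a single point, a large deviation rate given by the Bogoliubov Fisher information. Adaptive estimators are limited to the smaller information defined by the symmetric logarithmic derivative (SLD). We know of no earlier bound on the dimension of the exceptional set in the quantum setting.

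We take the SLD Fisher information as the weight $G$, so that both bounds of \cite{HM} are at least $m$. For a finite dimensional model of full rank, consider the set where the first order term of the error is at most $xm$, with $0<x<1$. In Section \ref{sec:ad} we show that its dimension is at most $xm$ for every adaptive estimator, by a reduction to the classical identity. The main result is in Section \ref{sec:col}. For collective estimators on a model of real matrices, the dimension is at most $m\Phi_t(x)$, where
\begin{equation}
\Phi_t(x):=\int_0^1\frac{x\,{\rm d}u}{1-t^2u^2(1-x)}
=x\,\frac{\artanh(t\sqrt{1-x})}{t\sqrt{1-x}} .
\label{Phi}
\end{equation}
The number $t$ is determined by the spectra, and $t=1$ is always admissible. The proof rests on a quantum counterpart of the identity of \cite{GSV}, which is now an inequality.

Both bounds are attained, up to $o(m)$, for $m$ independently rotated qubits of Bloch length $t<1$. There $C_\theta(G)=C^Q_\theta(G)=m$ at every point, so the first order theory shows no advantage of quantum correlation. Nevertheless $\Phi_t(x)/x>1$, and this ratio is unbounded as $t\to1$ and $x\to0$. We do not determine the largest dimension for fixed $m$. For models which are not real we prove a weaker collective bound, with the same leading term as $x\to0$.

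\section{Preliminaries}

In this paper, a {\it model} is a $C^1$ family $\{\rho_\theta\,|\,\theta\in\Theta\}$ of strictly positive density operators on a finite dimensional space ${\cal H}$. The set $\Theta\subset\R^m$ is open, and the SLD Fisher information matrix $J_\theta$ is positive definite. The classical Fisher information of any positive operator valued measure (POM) on ${\cal H}$ is at most $J_\theta$ \cite{BC}.

An {\it estimator} is a sequence of POMs $M_n$ on ${\cal H}^{\otimes n}$ with values $\hat\theta\in\R^m$. No relation between different $n$ is required. It is {\it adaptive} if each $M_n$ measures the samples one after another, with POMs that may depend on the earlier outcomes. With ${\rm V}_\theta[M_n]$ the mean square error matrix, put
\[
R_n(\theta):=n\Tr J_\theta{\rm V}_\theta[M_n],\qquad
E_r:=\{\theta\in\Theta\,|\,\limsup_{n\to\infty}R_n(\theta)\le r\}.
\]
Hausdorff dimension is denoted by $\dim$. Both lower bounds on the error start from the following lemma.

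\begin{lem}\label{loc}
{\rm (i)} Let $\dim E_r>d>0$ and $r'>r$. There are a compact cube $Q\subset\Theta$ and an integer $n_0$ with the following property. For every integer $b\ge1$ there are arbitrarily small $\delta>0$ and sets $S\subset Q$ of $N=\lceil2^{db-m}\rceil$ points such that
\begin{itemize}
\item the distances between distinct points of $S$ lie in $[2^{-b}\delta,\sqrt m\,\delta]$,
\item $R_n(\theta)\le r'$ for all $\theta\in S$ and $n\ge n_0$.
\end{itemize}
{\rm (ii)} Let $\theta$ be uniform on $N$ points of $\R^m$ with mutual distances at least $\epsilon$. If $\E\|\hat\theta-\theta\|^2\le C\epsilon^2$, then the mutual information satisfies $I(\theta;\hat\theta)\ge\log N-C'$, where $C'$ depends only on $C$ and $m$.
\end{lem}

\begin{pf}
(i) Countably many sets of the form $F=\{\theta\in Q\,|\,R_n(\theta)\le r'\mbox{ for all }n\ge n_0\}$ cover $E_r$, so one of them has $\dim F>d$. Cut each dyadic cube of side $\delta$ into cells of side $2^{-b}\delta$. Suppose that, for all small $\delta$, fewer than $2^{db}$ cells of every cube meet $F$. Then $F$ is covered by $O(2^{dbi})$ cubes of side $2^{-bi}$ for every $i$, and $\dim F\le d$. Hence there are arbitrarily small cubes in which at least $2^{db}$ cells meet $F$. At least $N$ of these cells have the same index modulo $2$ in every coordinate. Take one point of $F$ from each of $N$ such cells.

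(ii) Use a grid of side $\epsilon/(2\sqrt m)$. The point $\theta$ is determined by $\hat\theta$ together with the difference of the indices of the cells containing $\theta$ and $\hat\theta$. This difference is an integer vector with bounded second moment, so its entropy is bounded.
\end{pf}

Our examples use one model. For $0<t<1$ and $z\in\R$, let
\[
\varrho_z:=\frac12\Big(I+t\cos\frac zt\,\sigma_3+t\sin\frac zt\,\sigma_1\Big),\qquad
L(z):=\cos\frac zt\,\sigma_1-\sin\frac zt\,\sigma_3 ,
\]
where $\sigma_1,\sigma_3$ are Pauli matrices. Then $L(z)$ is the SLD of $\varrho_z$. The model ${\cal M}_{m,t}$ is
\[
\rho_\theta=\varrho_{\theta^1}\otimes\cdots\otimes\varrho_{\theta^m},\qquad\theta\in(-t,t)^m .
\]
Here $J_\theta=I$ and the $m$ SLDs commute. Therefore $C_\theta(J_\theta)=C^Q_\theta(J_\theta)=m$.

We need two elementary estimates in ${\cal M}_{m,t}$, each made from $n$ samples. For the {\it rough estimate} $\check\theta$, measure $\sigma_1$ on every qubit and average over the samples. Then clip the averages and invert $z\mapsto t\sin(z/t)$, whose slope on $[-t,t]$ exceeds $1/2$. By Hoeffding's inequality,
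\begin{equation}
{\rm Pr}\{|\check\theta^i-\theta^i|>z\}\le2e^{-nz^2/8},\qquad
\E\|\check\theta-\theta\|^{2k}\le C_k(m/n)^k .
\label{rough}
\end{equation}
For the {\it local estimate} $X(p)$ at $p\in\R^m$, measure $L(p^i)$ on the $i$-th qubit of every sample, and add the average outcome to $p^i$. The outcomes are $\pm1$ with mean $t\sin((\theta^i-p^i)/t)$. Hence
\begin{equation}
\E X(p)=\theta+O(\|\theta-p\|^3),\qquad
0\le m-n\Tr{\rm Cov}\,X(p)\le\|\theta-p\|^2 .
\label{local}
\end{equation}

\section{The bound for adaptive estimators}\label{sec:ad}

\subsection{The lower bound}

\begin{thm}\label{adlow}
In every model, every adaptive estimator satisfies $\dim E_r\le r$ for all $r\ge0$.
\end{thm}

\begin{pf}
Let $0<d<\dim E_r$ and $r'>r$. Fix $b$, and take sets $S=\{\theta_1,\ldots,\theta_N\}$ from Lemma \ref{loc} with $\delta\to0$. Along a subsequence, $J_{\theta_1}\to J$ and $(\theta_a-\theta_1)/\delta\to h_a$. Let $h$ be uniform on the points $h_a$, and consider the observation $\sqrt\gamma J^{1/2}h+g$, with $g$ standard normal. Write $I(\gamma)$ for its mutual information with $h$, and $\mmse(\gamma)$ for the least mean square error in estimating $J^{1/2}h$. We claim that
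\begin{equation}
\mmse(\gamma)\le r'/\gamma\qquad(\gamma>0).
\label{claim}
\end{equation}

Let $n=\lfloor\gamma/\delta^2\rfloor$, and work under $\theta_1$. Given the past, the likelihood ratio of the $k$-th outcome for $\theta_a$ is $1+\delta h_a\cdot\xi_k+\varepsilon_{k,a}$. The score $\xi_k$ and the remainder $\varepsilon_{k,a}$ have conditional mean zero. Since the states are of full rank, $\xi_k$ is bounded and $\varepsilon_{k,a}=o(\delta)$, uniformly over all POMs. The conditional covariance $J_{(k)}$ of $\xi_k$ is at most $J_{\theta_1}$.

At the $k$-th step, supply an additional observation
$(J_{\theta_1}-J_{(k)})^{1/2}(\theta-\theta_1)+g_k$, where the $g_k$ are independent standard normal vectors. The martingales $\sum_k\varepsilon_{k,a}$ and $\delta^2\sum_k(\xi_k\xi_k^T-J_{(k)})$ tend to zero in mean square. Thus the likelihood ratio $\Lambda_a$ of all the data satisfies
\begin{gather*}
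\log\Lambda_a=h_a\cdot\Delta-\frac\gamma2h_a^TJh_a+o_P(1),\\
\Delta:=\delta\sum_{k=1}^n\big(\xi_k+(J_{\theta_1}-J_{(k)})^{1/2}g_k\big).
\end{gather*}
Each summand has conditional covariance $J_{\theta_1}$ and bounded fourth moment. By the martingale central limit theorem, $\Delta$ converges in law to ${\rm N}(0,\gamma J)$. So $(\Lambda_a)$ converges in law to the likelihood ratios of the Gaussian observation above.

The Bayes error of any estimate of $J^{1/2}h$ is at least
\[
\E_{\theta_1}\min_{z}\frac1N\sum_a\|z-J^{1/2}h_a\|^2\Lambda_a .
\]
The integrand is a nonnegative continuous function of $(\Lambda_a)$. By Fatou's lemma, the lower limit of this expression is at least $\mmse(\gamma)$. The estimate $J^{1/2}(\hat\theta-\theta_1)/\delta$ has Bayes error at most $r'/\gamma+o(1)$, and (\ref{claim}) follows.

The identity of \cite{GSV} states that $I'(\gamma)=\frac12\mmse(\gamma)$. Therefore $I(4^b)-I(1)\le r'b\log2$. Since $\|h\|\le\sqrt m$, $I(1)$ is bounded independently of $b$. Lemma \ref{loc}(ii), applied to the linear estimate of $h$, gives $I(4^b)\ge db\log2-O(1)$. Letting $b\to\infty$, we obtain $d\le r'$.
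\end{pf}

The theorem also covers adaptive measurements on groups of a fixed number $n_1$ of samples, which are used in \cite{HM} to approach $C_\theta^Q(G)$. To see this, apply it to the model $\rho_\theta^{\otimes n_1}$.

\subsection{An estimator which approaches the bound}\label{sec:est}

We work in ${\cal M}_{m,t}$. The construction is stated in a form that also serves in Section \ref{sec:col}. It uses superposition coding, an idea of Cover \cite{Cov}. As $n$ grows, the estimator decodes the parameter layer by layer, and it estimates the part not yet decoded by shrinkage.

Fix $s>0$, $\kappa>1$ and $\alpha>0$. For large $m$, put
\[
\ell:=\lceil\sqrt m\,\rceil,\qquad a:=\sqrt{\kappa sm},\qquad q:=\kappa^{-\ell/2}m^{-3}.
\]
A {\it layered code} is a finite set ${\cal W}$ of words $w=(w_1,\ldots,w_\ell)$, together with vectors $c_0(w)=0,c_1(w),\ldots,c_\ell(w)=c(w)$ in $\R^m$. The vector $c_j(w)$ depends only on $w_1,\ldots,w_j$. The code comes with decoding POMs, which are specified in Subsection \ref{sec:cond}. The exceptional set will be the compact set
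\[
F:=\Big\{\sum_{i\ge1}q^ic(w^{(i)})\;\Big|\;w^{(1)},w^{(2)},\ldots\in{\cal W}\Big\}.
\]
For large $n$, let $n':=n-\lfloor\sqrt n\rfloor-\lfloor n/m\rfloor$. Define $b$, $\delta$, $\gamma$ and $k$ by
\[
\delta=q^b,\qquad1\le\gamma:=n'\delta^2<q^{-2},\qquad k:=\min\{\ell,\lfloor\log_\kappa\gamma\rfloor\},
\]
where $b$ is an integer.

\begin{quote}
{\it Step 1.} Make a rough estimate from $\lfloor\sqrt n\rfloor$ samples. If its distance from $F$ exceeds $n^{-1/8}$, output the local estimate at that point, made from all the other samples, and stop.

{\it Step 2.} Make a new rough estimate $\check\theta$ from $\lfloor n/m\rfloor$ samples. Take a nearest point of $F$, and let $p$ be the sum of the first $b-1$ terms of its expansion.

{\it Step 3.} On the remaining $n'$ samples, apply the decoders for $p$ and $\delta$ in succession, to obtain $w_1,\ldots,w_k$. A POM element $P$ acts on the state by $\sigma\mapsto\sqrt P\sigma\sqrt P$. If the letters obtained do not begin any word of ${\cal W}$, output $p$ and stop.

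{\it Step 4.} Make the local estimate $X(p)$ on the same $n'$ samples, and put $\theta_*:=p+\delta c_k(w)$. Output the projection of $(\theta_*+sX(p))/(1+s)$ onto the ball with center $p$ and radius $2a\delta$.
\end{quote}

\subsection{Conditions on the code}\label{sec:cond}

We require the following, with $\beta>0$ independent of $m$.
\begin{itemize}
\item[(C.1)] $|{\cal W}|\ge\frac12e^{\alpha m\ell}$.
\item[(C.2)] $\|c(w)-c_j(w)\|\le a\kappa^{-j/2}$ for all $w\in{\cal W}$ and $0\le j\le\ell$.
\item[(C.3)] For all sufficiently small $\delta$, every $p\in\R^m$, every $1\le j\le\ell$ and every $(w_1,\ldots,w_{j-1})$, there is a POM on $\lfloor\kappa^j/\delta^2\rfloor$ samples with the following property. If $w\in{\cal W}$ begins with these letters and $\|\theta-p-\delta c(w)\|\le\delta\kappa^{-\ell/2}$, then the outcome is $w_j$ with probability at least $1-e^{-\beta m}$.
\end{itemize}

We obtain such codes from a {\it receiver}. This is a sequence of channels $T_n$ on $n$ qubits such that
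\begin{equation}
\big\|T_n(\varrho_{h/\sqrt n}^{\otimes n})-\phi_h\big\|_1\to0
\quad\mbox{uniformly for bounded }h\in\R .
\label{rec}
\end{equation}
Here $\phi_h$ is a shift family of Gaussian probability densities, or of Gaussian states of one mode. In the first case, $\tr$ means the integral. Let $f(s)$ be the entropy of $\E\phi_h$ for $h\sim{\rm N}(0,s)$.

The {\it classical receiver} measures $\sigma_1$ on each qubit, adds the outcomes and a uniform variable on $[-1,1]$, and divides by $\sqrt n$. By the local central limit theorem, (\ref{rec}) holds with $\phi_h={\rm N}(h,1)$. For this receiver $f(s)=\frac12\log(2\pi e(1+s))$.

\begin{lem}\label{code}
Given a receiver, suppose that $\alpha<f(\kappa s)-f(s)$. Then, for all large $m$, there is a layered code which satisfies {\rm (C.1--3)}. For the classical receiver, the resulting estimator is adaptive.
\end{lem}

\begin{pf}
We use the following random coding bound \cite{HN,H07}; see also \cite{Che}. Let $u\mapsto\omega_u$ be a family of states or densities, and put $\bar\omega=\E\omega_u$ for a random $u$. Draw $N_0$ codewords of length $m$ with independent letters distributed as $u$. Then there is a decoder whose expected average error is at most
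\[
4N_0^\zeta\,\big(\E\tr\omega_u^{1-\zeta}\bar\omega^{\zeta}\big)^m\qquad(0<\zeta<1).
\]
Take $u\sim{\rm N}(0,(\kappa-1)s)$, $\omega_u=\E_z\phi_{u+z}$ with $z\sim{\rm N}(0,s)$, and $N_0=\lceil e^{\alpha m}\rceil$. The R\'enyi divergence is left continuous at order one. Hence, as $\zeta\downarrow0$,
\[
-\zeta^{-1}\log\E\tr\omega_u^{1-\zeta}\bar\omega^\zeta
\to\E D(\omega_u\|\bar\omega)=f(\kappa s)-f(s),
\]
where $D$ is the relative entropy. So the expected error is at most $e^{-6\beta m}$, for some $\beta>0$ and all large $m$.

Draw $\ell$ such codebooks $u_1(\cdot),\ldots,u_\ell(\cdot)$ and a vector $u_*\sim{\rm N}(0,sI)$, all independently. For $w\in\{1,\ldots,N_0\}^\ell$, put
\begin{align*}
c_j(w)&:=\sum_{i\le j}\kappa^{-i/2}u_i(w_i)\qquad(j<\ell),\\
c(w)&:=\sum_{i\le\ell}\kappa^{-i/2}u_i(w_i)+\kappa^{-\ell/2}u_* .
\end{align*}
Let $w$ be uniform. Summing the variances gives
$\kappa^{j/2}(c(w)-c_{j-1}(w))=u_j(w_j)+z_j$, where $z_j\sim{\rm N}(0,sI)$ is independent of $w_j$ and of the $j$-th codebook. Shift the product state $\bigotimes_i\phi_{\kappa^{j/2}c^i(w)}$ by $-\kappa^{j/2}c_{j-1}(w)$, and apply the $j$-th decoder. The resulting error probability $e_j(w)$ has expectation at most $e^{-6\beta m}$.

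By Markov's inequality, $e_j(w)>e^{-3\beta m}$ has probability at most $e^{-3\beta m}$. For $j<\ell$ we have $\kappa^{j/2}(c(w)-c_j(w))\sim{\rm N}(0,sI)$. By Chebyshev's inequality, each inequality in (C.2) therefore fails with probability $O(1/m)$. Since $\ell=o(m)$, we can fix the codebooks and $u_*$ so that at least half of the words avoid all these events. Let ${\cal W}$ consist of those words. This gives (C.1) and (C.2).

For (C.3), rotate the qubits so that $p$ becomes $0$, apply the receiver to each of the $m$ coordinates, and decode as above. By (\ref{rec}), the error at $\theta'=p+\delta c(w)$ is at most $2e^{-3\beta m}$ for all small $\delta$, independently of $p$. To pass to nearby points, note that
\[
\tr\varrho_z^2\varrho_{z'}^{-1}=1+\tr(\varrho_z-\varrho_{z'})^2\varrho_{z'}^{-1}\le1+\frac{(z-z')^2}{1-t^2}.
\]
For $0\le P\le I$ on $n$ samples, the Schwarz inequality now gives
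\[
(\tr\rho_\theta^{\otimes n}P)^2\le e^{n\|\theta-\theta'\|^2/(1-t^2)}\tr\rho_{\theta'}^{\otimes n}P .
\]
In (C.3) we have $n\|\theta-\theta'\|^2\le1$. So the error is at most $e^{-\beta m}$ for large $m$.

For the classical receiver, all decoders are randomized functions of the outcomes of the observables $L(p^i)$. Steps 3 and 4 can then be performed by measuring these observables once on each sample.
\end{pf}

\subsection{Proof of achievability}

\begin{thm}\label{ach}
Let $0<t<1$, $0<x<1$ and $\epsilon>0$, and put $s_0=x/(1-x)$. Fix a receiver. For all large $m$, the model ${\cal M}_{m,t}$ has a compact set $F$ of parameters and an estimator such that $\dim F\ge m(2s_0f'(s_0)-\epsilon)$ and
\begin{equation}
\limsup_{n\to\infty}\sup_{\theta\in F}R_n(\theta)\le xm,\qquad
\lim_{n\to\infty}R_n(\theta)=m\quad(\theta\notin F).
\label{risk}
\end{equation}
In particular, an adaptive estimator satisfies {\rm (\ref{risk})} with $\dim F\ge m(x-\epsilon)$.
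\end{thm}

\begin{pf}
We may assume $\epsilon<2s_0f'(s_0)$. Take $s$ slightly below $s_0$, then $\kappa$ close to $1$, and then $\alpha$, so that
\[
\frac{\kappa^2s}{1+s}<x,\qquad\alpha<f(\kappa s)-f(s),\qquad
\frac{2\alpha}{\log\kappa}>2s_0f'(s_0)-\epsilon .
\]
We use the code of Lemma \ref{code} and the estimator of Subsection \ref{sec:est}. Since $\|c(w)\|\le a$, we have $F\subset(-t,t)^m$ for large $m$.

{\it The dimension.} Distinct words satisfy $\|c(w)-c(w')\|>2\kappa^{-\ell/2}$. Otherwise, apply (C.3) at the midpoint, to the first letter in which they differ. Two different outcomes would then both have probability above $1/2$. It follows that two points of $F$ whose expansions first differ in the $i$-th term are at distance at least
\begin{equation}
q^i(2\kappa^{-\ell/2}-4qa)\ge m^3q^{i+1}.
\label{sep}
\end{equation}
Thus $F$ is a self-similar set with disjoint pieces. By \cite{Hut} and (C.1),
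\[
\dim F=\frac{\log|{\cal W}|}{\log(1/q)}
\ge\frac{\alpha m\ell-\log2}{\frac\ell2\log\kappa+3\log m}
=m\Big(\frac{2\alpha}{\log\kappa}-o(1)\Big).
\]

{\it Step 1.} All outputs are bounded. By (\ref{rough}), the probability of stopping is $o(1/n)$ uniformly on $F$, and the probability of continuing is $o(1/n)$ at each $\theta\notin F$. At such a $\theta$, (\ref{rough}) and (\ref{local}) show that the squared bias of the local estimate has expectation $O(n^{-3/2})$, and that $R_n(\theta)\to m$. From now on, let $\theta\in F$.

{\it Step 2.} Let $\theta'$ be the chosen point of $F$, so that $\|\theta'-\theta\|\le2\|\check\theta-\theta\|$. If its first $b-1$ terms differ from those of $\theta$, then $\|\theta'-\theta\|\ge m^3\delta$ by (\ref{sep}). The output is always within $4a\delta$ of $\theta'$, so its error is then at most $4\|\check\theta-\theta\|$. By (\ref{rough}) and $n\delta^2\ge1$, the contribution of this event to $R_n(\theta)$ is at most
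\[
\frac{16n\,\E\|\check\theta-\theta\|^4}{(m^3\delta/2)^2}=O(m^{-2}).
\]
Outside this event, $\theta=p+\delta(c(w)+v)$ with $w\in{\cal W}$ and $\|v\|\le qa/(1-q)\le\kappa^{-\ell/2}$.

{\it Step 3.} The decoders need at most $\kappa^k/\delta^2\le n'$ samples, and (C.3) applies for large $n$. The gentle measurement lemma \cite{Win,ON} states that $\|\sqrt P\sigma\sqrt P-\sigma\|_1\le2\sqrt\eta$ if $0\le P\le I$ and $\tr\sigma P\ge1-\eta$. Use it for each decoder on $\sigma=\rho_\theta^{\otimes n'}$. By the triangle inequality, the unnormalized state after $k$ correct outcomes is within $2\ell e^{-\beta m/2}$ of $\sigma$. In particular, the probability of a wrong outcome is at most the same number.

We always have $n'\|\hat\theta-\theta\|^2\le16a^2q^{-2}=e^{O(\sqrt m)}$. We may therefore compute as if the letters were correct and the state undisturbed. The resulting error in $R_n(\theta)$ tends to zero as $m\to\infty$, uniformly for large $n$.

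{\it Step 4.} If $k<\ell$, then $\gamma<\kappa^{k+1}$, and (C.2) gives
\[
\sqrt{n'}\,\|\theta-\theta_*\|\le\kappa^{(k+1)/2}(a\kappa^{-k/2}+\kappa^{-\ell/2})\le\kappa\sqrt{sm}+1 .
\]
If $k=\ell$, the left side is at most $\|v\|/q\le a/(1-q)$, so the same bound holds. The projection does not increase the error, because the ball contains $\theta$. By (\ref{local}), the upper limit of $n'\E\|\hat\theta-\theta\|^2$ is at most
\[
\frac{(\kappa\sqrt{sm}+1)^2+s^2m}{(1+s)^2}\le\frac{\kappa^2s}{1+s}\,m+O(\sqrt m),
\]
uniformly on $F$. Since $n/n'\to m/(m-1)$, we obtain (\ref{risk}) for large $m$.

For the classical receiver, $2s_0f'(s_0)=x$. This gives the last assertion.
\end{pf}

\section{Use of quantum correlation}\label{sec:col}

Now $M_n$ may be any POM on ${\cal H}^{\otimes n}$. Let $p_k$ be the eigenvalues of $\rho_\theta$. In an eigenbasis, put
\[
v_{kl}:=\big((\partial_i\rho_\theta)_{kl}\big)_{i=1}^m\in{\bf C}^m,\qquad
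\tau_{kl}:=\frac{p_k-p_l}{p_k+p_l}.
\]
We say that a model has {\it polarization at most $t$} if $|\tau_{kl}|\le t$ whenever $v_{kl}\ne0$, for all $\theta$. Every model has polarization at most $1$. A model is {\it real} if all $\rho_\theta$ are real matrices in one basis. The model ${\cal M}_{m,t}$ is real and has polarization at most $t$.

We use the known family of logarithmic derivatives which interpolates between the left, symmetric and right ones; see \cite{Yam}. For $0\le\lambda\le1$ and a state $\sigma>0$, let
\[
{\cal E}_{\lambda,\sigma}(A):=\lambda\sigma A+(1-\lambda)A\sigma,\qquad
\langle A,B\rangle_{\lambda,\sigma}:=\tr A^*{\cal E}_{\lambda,\sigma}(B).
\]
For $v\in{\bf C}^m$, put $L_{\lambda,v}(\theta):={\cal E}_{\lambda,\rho_\theta}^{-1}(\sum_iv_i\partial_i\rho_\theta)$. This operator has mean zero in $\rho_\theta$, and
\begin{gather*}
\tr\partial_i\rho_\theta\,L_{\lambda,v}(\theta)=(J_{\theta,\lambda}v)_i,\qquad
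\|L_{\lambda,v}(\theta)\|^2_{\lambda,\rho_\theta}=v^*J_{\theta,\lambda}v,\\
J_{\theta,\lambda}:=\sum_{k,l}\frac{v_{kl}v_{kl}^*}{\lambda p_l+(1-\lambda)p_k}.
\end{gather*}
Write $u=|2\lambda-1|$. Averaging the terms $(k,l)$ and $(l,k)$, we obtain
\begin{equation}
J_\theta\le\re J_{\theta,\lambda}
=\sum_{k,l}\frac{2\re(v_{kl}v_{kl}^*)}{(p_k+p_l)(1-u^2\tau_{kl}^2)}
\le\frac{J_\theta}{1-t^2u^2}.
\label{Jl}
\end{equation}
In a real model, $J_{\theta,\lambda}$ is real.

In the next two lemmas, $\theta_0$ lies in a compact cube $Q\subset\Theta$. The point $\theta=\theta_0+y$ is random, takes finitely many values in $Q$, and satisfies $\|y\|\le\sqrt m\,\delta$. Remainders refer to $\delta\to0$ and are uniform in $\theta_0$, in $\lambda$ and in the prior. Put $\sigma_\theta=\rho_\theta^{\otimes n}$ and $\bar\sigma=\E\sigma_\theta$, and let $\chi_n=\E D(\sigma_\theta\|\bar\sigma)$ be the Holevo information. With $v\cdot y=\sum_iv_iy^i$, define a Hermitian matrix $B_\lambda$ by
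\begin{equation}
v^*B_\lambda v:=\min_A\E\|A-v\cdot y\|_{\lambda,\sigma_\theta}^2
=\E|v\cdot y|^2-\tr Y_v^*{\cal E}_{\lambda,\bar\sigma}^{-1}(Y_v).
\label{B}
\end{equation}
Here $Y_v:=\E(v\cdot y)\sigma_\theta$, and $A$ runs over all operators on ${\cal H}^{\otimes n}$, Hermitian or not. For $\lambda=1/2$ and real $v$, this is the Bayes error of Personick \cite{Per}.

\begin{lem}\label{incr}
Uniformly in $n$,
\[
\chi_{n+1}-\chi_n=\frac12\int_0^1\Tr J_{\theta_0,\lambda}B_\lambda\,{\rm d}\lambda+o(\delta^2).
\]
\end{lem}

\begin{pf}
Writing both sides in terms of entropies, one checks that
\begin{equation}
\chi_{n+1}-\chi_n=\E D(\rho_\theta\|\rho_{\theta_0})
-D\big(\E[\sigma_\theta\otimes\rho_\theta]\,\big\|\,\bar\sigma\otimes\rho_{\theta_0}\big).
\label{chain}
\end{equation}
The Hessian of the relative entropy is the Bogoliubov form
${\cal K}_\omega(\Delta):=\int_0^1\tr\Delta\,{\cal E}_{\lambda,\omega}^{-1}(\Delta)\,{\rm d}\lambda$.
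So, for traceless Hermitian $\Delta$,
\[
D(\omega+\Delta\|\omega)=\int_0^1(1-z){\cal K}_{\omega+z\Delta}(\Delta)\,{\rm d}z .
\]
Suppose that $\pm\Delta\le\epsilon\omega$ with $\epsilon\le1/2$. The map ${\cal E}_{\lambda,\omega}$ is linear and increasing in $\omega$, so the last integral is $\frac12(1+O(\epsilon)){\cal K}_\omega(\Delta)$. Moreover, ${\cal K}_\omega(\Delta)\le\tr\Delta\omega^{-1}\Delta\le\epsilon^2$. Neither estimate depends on the dimension.

Now $y\cdot\partial\rho_{\theta_0}$ lies between $\pm O(\delta)\rho_{\theta_0}$, and $\rho_\theta-\rho_{\theta_0}-y\cdot\partial\rho_{\theta_0}$ lies between $\pm o(\delta)\rho_{\theta_0}$. These order relations survive tensoring with $\sigma_\theta$ and averaging. Since $\sqrt{{\cal K}_\omega}$ is a norm, (\ref{chain}) equals
\[
\frac12\E{\cal K}_{\rho_{\theta_0}}(y\cdot\partial\rho_{\theta_0})
-\frac12{\cal K}_{\bar\sigma\otimes\rho_{\theta_0}}\big(\E[\sigma_\theta\otimes y\cdot\partial\rho_{\theta_0}]\big)+o(\delta^2).
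\]
The $(k,l)$ block of the argument of the second form is $Y_{v_{kl}}$. For eigenvalues $P,P'$ of $\bar\sigma$, use the identity
\[
\int_0^1\frac{{\rm d}\lambda}{\lambda Pp_k+(1-\lambda)P'p_l}
=\int_0^1\frac{{\rm d}\lambda}{(\lambda P+(1-\lambda)P')(\lambda p_l+(1-\lambda)p_k)} .
\]
Both sides equal $\log(Pp_k/P'p_l)/(Pp_k-P'p_l)$, extended by continuity. The difference of the two forms is therefore
\[
\int_0^1\sum_{k,l}
\frac{\E|v_{kl}\cdot y|^2-\tr Y_{v_{kl}}^*{\cal E}_{\lambda,\bar\sigma}^{-1}(Y_{v_{kl}})}{\lambda p_l+(1-\lambda)p_k}\,{\rm d}\lambda .
\]
By (\ref{B}), this is $\int_0^1\Tr J_{\theta_0,\lambda}B_\lambda\,{\rm d}\lambda$.
\end{pf}

Next we bound $B_\lambda$ by the error of an actual measurement. The point of the proof is that the difference of two logarithmic derivatives carries information about $\theta$, yet is orthogonal, in the real inner product, to every Hermitian operator. Along with $\Phi_t$ from (\ref{Phi}), define
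\[
\Psi_t(x):=\int_0^1\min\Big\{1,\frac{x}{1-t^2u^2}\Big\}\,{\rm d}u .
\]

\begin{lem}\label{immse}
Let the model have polarization at most $t$, and fix $K>0$ and $0<x<1$. Suppose that $n\delta^2\le K$ and that some POM satisfies $\E R_n(\theta)\le xm$. Then, uniformly in such $n$,
\[
2n(\chi_{n+1}-\chi_n)\le m\Psi_t(x)+o(1).
\]
If the model is real, $\Psi_t$ may be replaced by $\Phi_t$.
\end{lem}

\begin{pf}
Change coordinates linearly so that $J_{\theta_0}=I$. These changes and their inverses are bounded on $Q$. Fix $\lambda\in(0,1)$. Let $v$ run over an orthonormal eigenbasis of $J_{\theta_0,\lambda}$, with eigenvalues $\mu_v$. Put
\[
x_v:=n\E|v\cdot(\hat\theta-\theta)|^2,\qquad b_v:=n\,v^*B_\lambda v ,
\]
where the first expectation includes the measurement. Then $\sum_vx_v\le xm+o(1)$. By Lemma \ref{incr}, we have to bound $\sum_v\mu_vb_v$.

For an operator $A$ on ${\cal H}$, let $\overline A$ be the average of its $n$ copies acting on the individual samples. For a scalar $z$,
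\begin{equation}
\|\overline A-z\|_{\lambda,\sigma_\theta}^2
=\frac1n\|A-\tr\rho_\theta A\|_{\lambda,\rho_\theta}^2+|\tr\rho_\theta A-z|^2 .
\label{avg}
\end{equation}
We try two operators in (\ref{B}). The first is $\overline{L_{\lambda,v}(\theta_0)}/\mu_v$, whose mean is $v\cdot y+o(\delta)$. By (\ref{avg}) and $n\delta^2\le K$, it gives
\begin{equation}
\mu_vb_v\le1+o(1).
\label{cap}
\end{equation}
The second is $Z:=\int v\cdot(\hat\theta-\theta_0)\,M_n({\rm d}\hat\theta)$. The operator Schwarz inequality, applied to $Z-v\cdot y$ and to its adjoint, gives
\begin{equation}
b_v\le n\E\|Z-v\cdot y\|_{\lambda,\sigma_\theta}^2\le x_v .
\label{Z}
\end{equation}
The mean square error matrix is real, so (\ref{Jl}) implies
\[
\sum_v\mu_vx_v=n\Tr(\re J_{\theta_0,\lambda})\,\E{\rm V}_\theta[M_n]\le\frac{xm}{1-t^2u^2}+o(1).
\]
Combining this with (\ref{cap}) and integrating over $\lambda$ proves the first assertion.

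Now let the model be real. Then we can take $v$ real, so that $Z$ is Hermitian. By (\ref{Jl}), $1\le\mu_v\le1/(1-t^2u^2)$. Put
\[
N_\theta:=L_{\lambda,v}(\theta)-L_{1/2,v}(\theta).
\]
For every Hermitian $H$ on ${\cal H}^{\otimes n}$, we have
\[
\big\langle H,\overline{L_{\lambda,v}(\theta)}\big\rangle_{\lambda,\sigma_\theta}
=\frac1n\tr H\,(v\cdot\partial\sigma_\theta)
=\re\big\langle H,\overline{L_{1/2,v}(\theta)}\big\rangle_{\lambda,\sigma_\theta}.
\]
The second equality holds because $L_{1/2,v}(\theta)$ is Hermitian, and the real part of the inner product of Hermitian operators does not depend on $\lambda$. Hence
\begin{equation}
\re\langle H,\overline{N_\theta}\rangle_{\lambda,\sigma_\theta}=0 .
\label{orth}
\end{equation}
Taking $n=1$ and $H=L_{1/2,v}(\theta_0)$ shows that $\|N_{\theta_0}\|^2_{\lambda,\rho_{\theta_0}}=\mu_v-1$. Furthermore,
\[
\tr\rho_\theta N_\theta=0,\qquad\tr\rho_\theta N_{\theta_0}=(\mu_v-1)\,v\cdot y+o(\delta).
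\]
Since $N_\theta$ is continuous in $\theta$, (\ref{avg}) yields
\begin{gather*}
n\|\overline{N_\theta}\|^2_{\lambda,\sigma_\theta}=\mu_v-1+o(1),\\
n\|\overline{N_{\theta_0}}-(\mu_v-1)\,v\cdot y-\overline{N_\theta}\|^2_{\lambda,\sigma_\theta}=o(1).
\end{gather*}

Suppose that $x_v\le1$. In (\ref{B}), try the operator
\[
A:=\frac{Z+x_v\overline{N_{\theta_0}}}{1+(\mu_v-1)x_v}.
\]
Up to a term of norm $o(n^{-1/2})$,
\[
A-v\cdot y=\frac{(Z-v\cdot y)+x_v\overline{N_\theta}}{1+(\mu_v-1)x_v}.
\]
The cross term in the squared norm vanishes by (\ref{orth}). With (\ref{Z}), we obtain
\[
\mu_vb_v\le\frac{\mu_vx_v}{1+(\mu_v-1)x_v}+o(1)
\le\frac{x_v}{1-t^2u^2(1-x_v)}+o(1).
\]
For $x_v>1$, use (\ref{cap}) instead. The function equal to $z/(1-t^2u^2(1-z))$ on $[0,1]$, and to $1$ for $z>1$, is concave and nondecreasing. Jensen's inequality therefore gives
\[
\sum_v\mu_vb_v\le\frac{mx}{1-t^2u^2(1-x)}+o(1).
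\]
Integration over $\lambda$ completes the proof.
\end{pf}

\begin{thm}\label{collow}
Let the model have polarization at most $t\in(0,1]$, and let $0<x<1$. Every estimator satisfies $\dim E_{xm}\le m\Psi_t(x)<m$. If the model is real, then
\[
\dim E_{xm}\le m\Phi_t(x).
\]
\end{thm}

\begin{pf}
We treat the real case; the other is identical. Let $0<d<\dim E_{xm}$ and $x<x'<1$. Fix $b$, and take the sets $S$ of Lemma \ref{loc} with $r'=x'm$ and $\delta\to0$. Put the uniform prior on $S$, choose $\theta_0\in S$, and let $n_1=\lceil\delta^{-2}\rceil$. Below, the constants in $O(1)$ do not depend on $b$.

First, $\chi_{n_1}\le n_1\E D(\rho_\theta\|\rho_{\theta_0})=O(1)$. Second, with $4^bn_1$ samples the estimator has mean square error $O(4^{-b}\delta^2)$. The information obtained by a measurement is at most the Holevo information \cite{Hol}. Hence Lemma \ref{loc}(ii) gives $\chi_{4^bn_1}\ge db\log2-O(1)$. Third, by Lemma \ref{immse},
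\[
\chi_{4^bn_1}-\chi_{n_1}\le\sum_{n=n_1}^{4^bn_1-1}\frac{m\Phi_t(x')+o(1)}{2n}.
\]
As $\delta\to0$, the right side tends to $m\Phi_t(x')\,b\log2$. Letting $b\to\infty$ gives $d\le m\Phi_t(x')$, and we let $x'\downarrow x$.
\end{pf}

The bound for real models is attained up to $o(m)$.

\begin{thm}\label{colach}
Let $0<t<1$, $0<x<1$ and $\epsilon>0$. For all large $m$, the model ${\cal M}_{m,t}$ has a collective estimator which satisfies {\rm (\ref{risk})} for a compact set $F$ with $\dim F\ge m(\Phi_t(x)-\epsilon)$. Consequently, in ${\cal M}_{m,t}$,
\[
\lim_{m\to\infty}\sup_{\rm adaptive}\frac{\dim E_{xm}}m=x,\qquad
\lim_{m\to\infty}\sup_{\rm collective}\frac{\dim E_{xm}}m=\Phi_t(x).
\]
The limits are the same if the estimators are required to satisfy $\limsup_nR_n(\theta)\le m$ at every $\theta$.
\end{thm}

\begin{pf}
We use the local asymptotic normality theorem of Gu\c t\u a and Kahn \cite{GK}. In our parametrization, it gives channels $T_n$ satisfying (\ref{rec}), where $\phi_h$ is a Gaussian state of one mode. For quadratures with commutator $i$, this state has mean $(h/\sqrt{2t},0)$ and covariance matrix $I/(2t)$.

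The average of $\phi_h$ over $h\sim{\rm N}(0,s)$ is Gaussian, with covariance matrix ${\rm diag}(1+s,1)/(2t)$. By the entropy formula for Gaussian states \cite{HSH},
\[
f(s)=\Big(\nu+\frac12\Big)\log\Big(\nu+\frac12\Big)-\Big(\nu-\frac12\Big)\log\Big(\nu-\frac12\Big),
\qquad\nu:=\frac{\sqrt{1+s}}{2t}.
\]
Therefore
\[
2sf'(s)=\frac{s}{1+s}\,2\nu\artanh\frac1{2\nu}.
\]
At $s_0=x/(1-x)$ we have $1/(2\nu)=t\sqrt{1-x}$, so $2s_0f'(s_0)=\Phi_t(x)$. Theorem \ref{ach} gives the estimator. The two limits follow from Theorems \ref{adlow}, \ref{ach} and \ref{collow}.
\end{pf}

For fixed $t<1$, both $\Phi_t(x)/x$ and $\Psi_t(x)/x$ tend to $(\artanh t)/t$ as $x\to0$. This is the ratio of the Bogoliubov to the SLD Fisher information of $\varrho_z$, the two quantities compared in \cite{H02}. As $x\to1$, $\Phi_t(x)/x$ decreases to $1$, in agreement with $C_\theta(J_\theta)=C_\theta^Q(J_\theta)$ in ${\cal M}_{m,t}$. Finally, letting $t\to1$ in Theorem \ref{colach} shows that the supremum of $\dim E_{xm}$ over all real models with $m$ parameters, and all estimators, is $m(\Phi_1(x)+o(1))$. For small $x$ we have $\Phi_1(x)\sim\frac x2\log\frac1x$, whereas the adaptive value is $x$.

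\end{document}
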